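\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{\LARGE\bf Optimal Local and Remote Controls with Multiplicative Noises and Unreliable Uplinks: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the finite-horizon linear quadratic (LQ) problem of Qi, Xie and Zhang, in which several subsystems with multiplicative noise report to one remote controller over lossy uplinks. The state weights are positive semidefinite, the control weight is positive definite, and the noises are independent with finite second moments. We give a short, self-contained proof that the optimal control exists and is unique, and we compute it and its cost from coupled Riccati equations (CREs). The proof shows that the candidate trajectory has the same cost inner product with every admissible trajectory. It needs no conditional independence, no reduction of strategies, and no estimator for non-optimal strategies. The solvability criterion and the controller structure in the main theorem of their arXiv paper are confirmed. Its gain recursions and cost formula are false as printed, as a scalar example shows, and we prove them in corrected form under the same hypotheses.
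\end{abstract}

\begin{IEEEkeywords}
Networked control, multiplicative noise, local and remote controllers, orthogonality principle.
\end{IEEEkeywords}

\section{Introduction}

In a networked control system, packet losses leave different controllers with different information. We consider $L$ subsystems, each driven by its own local controller and by a shared remote controller. Each local controller observes its state and sends it over an uplink that may drop the packet. Whatever arrives is broadcast back without loss. All controllers minimize one quadratic cost.

With asymmetric information, linear controls need not be optimal \cite{W}. For the present architecture with additive noise, the optimal controls were found by Ouyang, Asghari and Nayyar \cite{OAN,AON} through a dynamic program on common beliefs. They treated a two-controller model with random switching in \cite{AON2}. Liang and Xu \cite{LX} studied one subsystem by the maximum principle. Qi, Xie and Zhang \cite{QXZ} applied that principle to several subsystems with multiplicative noise, and their Theorem~2 is our subject. A journal version with Liang has appeared \cite{QXZL}. We have not seen its text, so all our comments refer to \cite{QXZ}.

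The simplest earlier proof known to us is that of Afshari and Mahajan \cite{AM}, which covers additive noise. It takes two results from \cite{AON}: the local states are conditionally independent given the common information, and the local controllers may discard their private pasts. It then derives the common estimator under a general strategy, decomposes the cost, averages over the channel patterns, and completes squares. Most of this work serves one purpose, which is to split an \emph{arbitrary} trajectory into an estimate and mutually orthogonal errors.

We split only the \emph{candidate} trajectory, whose errors obey an explicit linear recursion. An arbitrary trajectory enters our calculation linearly, and we need just one structural fact about it: a noise in one subsystem cannot affect the others until a packet from that subsystem gets through. The contributions are these.
1) One telescoping identity gives optimality, uniqueness and the optimal cost together, with multiplicative noise included.
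2) No result of the papers above is used, and the only probabilistic tool is Fubini's theorem.
3) We show that the gains and the cost printed in \cite[Theorem~2]{QXZ} are not optimal in general, so that theorem cannot be proved verbatim. We correct these formulas without adding any hypothesis, and we prove its solvability criterion as printed.

Several ingredients are borrowed. The form of the controller and the coupling between the Riccati equations come from the additive noise solution \cite{AON}. Pairing the state with a costate that is linear in the estimate and the error comes from the maximum principle approach \cite{LX,QXZ}. The estimate and error before transmission are used in \cite{AM}. Sorting noises by the controllers that can see them is an idea found in \cite{LL}. Lemma~\ref{lem:crit} is the classical orthogonality principle, whose use in team problems goes back to Radner \cite{R}.

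Section~II sets up the problem and a criterion for optimality, and Section~III gives the optimal controls. Section~IV relates the result to earlier statements, Section~V contains the counterexample, and Section~VI concludes. The telescoping calculation is in the Appendix.

\emph{Notation:} $\vc(\cdot)$ stacks vectors, $\diag(\cdot)$ forms a block diagonal matrix, and $\Tr$ is the trace. $M^{ij}$ is the $(i,j)$ block of $M$. For symmetric $M$, we write $M>0$ ($M\ge0$) for positive definiteness (semidefiniteness). Sums over $i$ run from $1$ to $L$.

\section{Existence of an Optimal Strategy}

\subsection{Problem Formulation}

For $i=1,\dots,L$ and $k=0,\dots,N$, the state $x_k^i\in\mathbb R^{n_i}$ evolves as
\begin{equation}\label{sys}
x_{k+1}^i=(A^i+w_k^i\bar A^i)x_k^i+(B^i+w_k^i\bar B^i)u_k^i+(B^{i0}+w_k^i\bar B^{i0})u_k^0+v_k^i ,
\end{equation}
where $u_k^i$ is the local control and $u_k^0$ is the remote control. The initial state $x_0^i$ has mean $\mu^i$ and covariance $\Sigma_{x_0^i}$. The scalar $w_k^i$ and the vector $v_k^i$ have mean zero and covariances $\Sigma_{w^i}$ and $\Sigma_{v^i}$.

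Let $\gamma_k^i=1$ if the packet $x_k^i$ is delivered, which has probability $p^i\in[0,1]$, and let $\gamma_k^i=0$ otherwise. Put $\Gamma_k=\diag(\gamma_k^1I_{n_1},\dots,\gamma_k^LI_{n_L})$. The \emph{primitive variables} $x_0^i,w_k^i,v_k^i,\Gamma_k$, over all $i$ and $k$, are mutually independent. In \cite{QXZ} the noises and initial states are also Gaussian, and the links are independent at each instant. We need neither property.

Write $X_k=\vc(x_k^1,\dots,x_k^L)$, $U_k=\vc(u_k^0,\dots,u_k^L)$ and $\mu=\vc(\mu^1,\dots,\mu^L)$. Define the matrices $A,B$ and the block rows $\bar{\mathbf A}^i,\bar{\mathbf B}^i$ by
\[
(AX_k+BU_k)^i=A^ix_k^i+B^iu_k^i+B^{i0}u_k^0,\qquad
\bar{\mathbf A}^iX_k+\bar{\mathbf B}^iU_k=\bar A^ix_k^i+\bar B^iu_k^i+\bar B^{i0}u_k^0 .
\]
The cost is
\begin{equation}\label{cost}
J_N(U)=E\Big[\sum_{k=0}^N(X_k^TQX_k+U_k^TRU_k)+X_{N+1}^TP_{N+1}X_{N+1}\Big].
\end{equation}

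\begin{assumption}\label{as1}
The data of controller $0$ at time $k$ are $\{\Gamma_m,\Gamma_mX_m\}_{m\le k}$ and $\{u_m^0\}_{m<k}$. Controller $i\ge1$ has these and also $\{x_m^i\}_{m\le k}$ and $\{u_m^i\}_{m<k}$. For $i=0,\dots,L$, the control $u_k^i$ is measurable with respect to the $\sigma$-algebra $\mathcal F_k^i$ generated by the data of controller $i$. That is, it is a Borel function of those data.
\end{assumption}

\begin{assumption}\label{as2}
The weights satisfy $Q\ge0$, $P_{N+1}\ge0$ and $R>0$.
\end{assumption}

Call $U$ \emph{admissible} if it satisfies Assumption~\ref{as1} and every $U_k$ is square integrable. Since $R>0$, the second requirement excludes only controls of infinite cost. Admissible controls give square integrable states, because $w_k^i$ is independent of $(X_k,U_k)$.

\begin{problem}\label{prob}
Minimize \eqref{cost} over all admissible $U$. Controls that agree almost surely are identified.
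\end{problem}

\subsection{A Sufficient Solvability Condition}

Let $U^*$ and $U$ be admissible, with states $X^*$ and $X$ driven by the same primitive variables. Set
\[
\langle U^*,U\rangle=E\Big[\sum_{k=0}^N\big((X_k^*)^TQX_k+(U_k^*)^TRU_k\big)+(X_{N+1}^*)^TP_{N+1}X_{N+1}\Big].
\]

\begin{lemma}\label{lem:crit}
Under Assumptions \ref{as1} and \ref{as2}, suppose that $U^*$ is admissible and that $\langle U^*,U\rangle$ has the same value $c$ for all admissible $U$. Then $U^*$ is the unique solution of Problem~\ref{prob}, and $J_N(U^*)=c$.
\end{lemma}

\begin{proof}
Taking $U=U^*$ gives $J_N(U^*)=c$. Hence $J_N(U)-c=J_N(U)-2\langle U^*,U\rangle+J_N(U^*)$. The right side is the quadratic form \eqref{cost} evaluated at $(X-X^*,U-U^*)$. It is at least $\sum_kE[(U_k-U_k^*)^TR(U_k-U_k^*)]$, which is positive unless $U=U^*$ almost surely.
\end{proof}

\begin{remark}
The $\sigma$-algebras $\mathcal F_k^i$ depend on the control in use. Lemma~\ref{lem:crit} is unaffected by this, since it does not require $U-U^*$ to be admissible.
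\end{remark}

\section{Optimal Controls by Orthogonality}

Starting from $P_{N+1}$ and $L_{N+1}^i=P_{N+1}^{ii}$, consider for $k=N,\dots,0$ the CREs
\begin{equation}\label{cre}
\left\{\begin{aligned}
P_k&=Q+A^TP_{k+1}A+\sum_i\Sigma_{w^i}(\bar{\mathbf A}^i)^TL_{k+1}^i\bar{\mathbf A}^i-\Psi_k^T\Lambda_k^{-1}\Psi_k,\\
H_k^i&=Q^{ii}+(A^i)^TL_{k+1}^iA^i+\Sigma_{w^i}(\bar A^i)^TL_{k+1}^i\bar A^i-(\tilde\Omega_k^i)^T(\tilde\Pi_k^i)^{-1}\tilde\Omega_k^i,\\
L_k^i&=p^iP_k^{ii}+(1-p^i)H_k^i,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{coef}
\left\{\begin{aligned}
\Lambda_k&=R+B^TP_{k+1}B+\sum_i\Sigma_{w^i}(\bar{\mathbf B}^i)^TL_{k+1}^i\bar{\mathbf B}^i,\\
\Psi_k&=B^TP_{k+1}A+\sum_i\Sigma_{w^i}(\bar{\mathbf B}^i)^TL_{k+1}^i\bar{\mathbf A}^i,\\
\tilde\Pi_k^i&=R^{ii}+(B^i)^TL_{k+1}^iB^i+\Sigma_{w^i}(\bar B^i)^TL_{k+1}^i\bar B^i,\\
\tilde\Omega_k^i&=(B^i)^TL_{k+1}^iA^i+\Sigma_{w^i}(\bar B^i)^TL_{k+1}^i\bar A^i .
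\end{aligned}\right.
\end{equation}
The gains are $K_k=-\Lambda_k^{-1}\Psi_k$ and $K_k^i=-(\tilde\Pi_k^i)^{-1}\tilde\Omega_k^i$.

It is convenient to stack states and controls. Put $Z_k=\vc(X_k,U_k)$, $z_k^i=\vc(x_k^i,u_k^i)$, $F=[A\ \ B]$, $F^i=[A^i\ \ B^i]$ and $C^i=[\bar{\mathbf A}^i\ \ \bar{\mathbf B}^i]$. Then \eqref{sys} reads
\begin{equation}\label{sys2}
x_{k+1}^i=(FZ_k)^i+w_k^iC^iZ_k+v_k^i,\qquad (FZ_k)^i=F^iz_k^i+B^{i0}u_k^0 .
\end{equation}
Define
\[
M_k=\diag(Q,R)+\sum_i\Sigma_{w^i}(C^i)^TL_{k+1}^iC^i,\qquad
G_k=M_k+F^TP_{k+1}F,\qquad
G_k^i=M_k^i+(F^i)^TL_{k+1}^iF^i,
\]
where $M_k^i$ is the principal submatrix of $M_k$ on the coordinates of $z_k^i$.

\begin{lemma}\label{lem:cre}
Under Assumption \ref{as2}, the CREs are well defined, with $\Lambda_k,\tilde\Pi_k^i>0$ and $P_k,H_k^i,L_k^i\ge0$. Moreover,
\begin{equation}\label{schur}
G_k\begin{bmatrix}I\\K_k\end{bmatrix}=\begin{bmatrix}P_k\\0\end{bmatrix},\qquad
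G_k^i\begin{bmatrix}I\\K_k^i\end{bmatrix}=\begin{bmatrix}H_k^i\\0\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $P_{k+1}$ and all $L_{k+1}^i$ are positive semidefinite, as they are for $k=N$. Then $G_k,G_k^i\ge0$, $\Lambda_k\ge R>0$ and $\tilde\Pi_k^i\ge R^{ii}>0$. The columns of $C^j$ belonging to $z_k^i$ form $[\bar A^i\ \ \bar B^i]$ if $j=i$, and vanish otherwise. So \eqref{cre} and \eqref{coef} say that
\[
G_k=\begin{bmatrix}P_k-\Psi_k^TK_k&\Psi_k^T\\ \Psi_k&\Lambda_k\end{bmatrix},\qquad
G_k^i=\begin{bmatrix}H_k^i-(\tilde\Omega_k^i)^TK_k^i&(\tilde\Omega_k^i)^T\\ \tilde\Omega_k^i&\tilde\Pi_k^i\end{bmatrix},
\]
which gives \eqref{schur}. Multiplying \eqref{schur} on the left by $[I\ \ K_k^T]$ and $[I\ \ (K_k^i)^T]$ shows that $P_k,H_k^i\ge0$. Hence $L_k^i\ge0$, and the induction continues.
\end{proof}

We now define the candidate $U^*$, with state $X^*$. Let $\mathcal I^i$ select the block $u_k^i$ of $U_k$, and set
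\begin{equation}\label{ctrl}
u_k^{0*}=\mathcal I^0\hat U_k,\qquad u_k^{i*}=\mathcal I^i\hat U_k+\tilde u_k^i,\qquad
\hat U_k=K_k\hat X_k,\qquad \tilde u_k^i=K_k^i\tilde x_k^i,
\end{equation}
where $\tilde x_k^i=x_k^{i*}-\hat x_k^i$ and
\begin{equation}\label{est}
\hat X_k=\Gamma_kX_k^*+(I-\Gamma_k)\bar X_k,\qquad \bar X_{k+1}=A\hat X_k+B\hat U_k,\qquad \bar X_0=\mu .
\end{equation}
Every controller can compute $\hat X_k$, and controller $i$ can compute $\tilde x_k^i$. All these variables are square integrable by induction, so $U^*$ is admissible.

Write $Z_k^*=\vc(X_k^*,U_k^*)$, $\hat Z_k=\vc(\hat X_k,\hat U_k)$ and $\tilde z_k^i=\vc(\tilde x_k^i,\tilde u_k^i)$. Let $e_k=X_k^*-\bar X_k$ be the error before transmission. From \eqref{sys2}, \eqref{ctrl} and \eqref{est},
\begin{align}
\hat X_k&=\bar X_k+\Gamma_ke_k,& \tilde x_k^i&=(1-\gamma_k^i)e_k^i,\label{upd}\\
\bar X_{k+1}&=F\hat Z_k,& e_{k+1}^i&=F^i\tilde z_k^i+w_k^iC^iZ_k^*+v_k^i.\label{pred}
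\end{align}
The estimates and errors always belong to $U^*$. The next lemma says that the error of subsystem $i$ is orthogonal to everything the other controllers know, under \emph{any} strategy.

\begin{lemma}\label{lem:orth}
Under Assumptions \ref{as1} and \ref{as2}, let $U$ be any admissible control, with state $X$ and $\sigma$-algebras $\mathcal F_k^j$. Let $1\le i\le L$ and $j\ne i$.
\begin{enumerate}
\item[(a)] If $0\le j\le L$ and $k\le N$, then $E[\tilde x_k^i\,y]=0$ for every square integrable $\mathcal F_k^j$-measurable scalar $y$.
\item[(b)] If $1\le j\le L$ and $k\le N+1$, then $E[e_k^i(x_k^j)^T]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_0=x_0^i$ and $\xi_m=(w_{m-1}^i,v_{m-1}^i)$ for $m\ge1$. Thus $\xi_m$ is the noise entering subsystem $i$ at time $m$. All variables of both closed loops are Borel functions of the primitive variables. Fix all of these except $\xi_m$. We claim:
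\begin{quote}
If $\gamma_t^i=0$ for $m\le t\le l$, then varying $\xi_m$ changes neither the data of the controllers other than $i$ up to time $l$, nor the states of the subsystems other than $i$ up to time $l+1$.
\end{quote}
This follows by induction on $t$. The other initial states are fixed. If the other controllers' data at time $t-1$ are unchanged, then so are their controls, and by \eqref{sys} so are the other states at time $t$. The only remaining new datum that could vary is $\gamma_t^ix_t^i$. It does not involve $\xi_m$ if $t<m$, and it is zero if $m\le t\le l$.

Now put $\eta_0=x_0^i-\mu^i$ and $\eta_m=w_{m-1}^iC^iZ_{m-1}^*+v_{m-1}^i$. Since $Z_{m-1}^*$ does not involve $\xi_m$, integrating $\eta_m$ over $\xi_m$ alone gives zero. By \eqref{upd} and \eqref{pred}, $e_{k+1}^i=(1-\gamma_k^i)(A^i+B^iK_k^i)e_k^i+\eta_{k+1}$. Hence, for deterministic matrices $\Phi_{k,m}$,
\[
\tilde x_k^i=\sum_{m=0}^k\Phi_{k,m}\eta_m\prod_{t=m}^{k}(1-\gamma_t^i),\qquad
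e_k^i=\sum_{m=0}^k\Phi_{k,m}\eta_m\prod_{t=m}^{k-1}(1-\gamma_t^i).
\]
Multiply the $m$-th term of the first sum by $y$, and integrate over $\xi_m$ first. Fubini's theorem applies because both factors are square integrable. Wherever the product over $t$ is nonzero, $y$ is constant in $\xi_m$ by the claim with $l=k$. So the integral is zero, which proves (a). The second sum, with $l=k-1$, gives (b) in the same way.
\end{proof}

\begin{theorem}\label{thm}
Under Assumptions \ref{as1} and \ref{as2}, the matrices $\Lambda_k$ and $\tilde\Pi_k^i$ in \eqref{coef} are invertible and Problem~\ref{prob} has a unique solution. It is given by \eqref{ctrl} and \eqref{est}, that is, by
\[
\hat U_k=-\Lambda_k^{-1}\Psi_k\hat X_k,\qquad \tilde u_k^i=-(\tilde\Pi_k^i)^{-1}\tilde\Omega_k^i\tilde x_k^i .
\]
Under this control, $\hat X_k=E[X_k^*\mid\mathcal F_k^0]$ and $\hat U_k=E[U_k^*\mid\mathcal F_k^0]$. The optimal cost is
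\begin{equation}\label{opt}
J_N^*=\mu^TP_0\mu+\sum_i\Tr(\Sigma_{x_0^i}L_0^i)+\sum_{k=0}^N\sum_i\Tr(\Sigma_{v^i}L_{k+1}^i).
\end{equation}
\end{theorem}

The proof is in the Appendix.

\section{Discussions}

\subsection{Relation to the Printed Theorem}

Theorem~2 of \cite{QXZ} has three parts: a solvability criterion, the controls, and the optimal cost.\footnote{We read three evident misprints in \cite{QXZ} as the model requires. The matrix $\bar{\mathbf B}^i$ contains $\bar B^{j0}$ only for $j=i$, the initial estimate is the conditional mean, and sums over subsystems start at $i=1$.} Its controls have the form \eqref{ctrl}--\eqref{est}. It also uses \eqref{coef} and the first two lines of \eqref{cre}. The difference is that $L_k^i$ is supplied by two further recursions.
\begin{itemize}
\item In the formulas for $P$, $\Lambda$ and $\Psi$, the matrix $L_k^i$ is the $i$-th diagonal block of $L_k=P_kp+H_k(I-p)$, where $p=E[\Gamma_k]$. Here $H_k$ and $\tilde\Lambda_k$ are given by the formulas for $P_k$ and $\Lambda_k$ with $L_{k+1}$ in place of $P_{k+1}$ throughout. The terminal values are $H_{N+1}=L_{N+1}=P_{N+1}$.
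\item In the formulas for $H^i$, $\tilde\Pi^i$ and $\tilde\Omega^i$, it is $L_k^i=p^iP_k^i+(1-p^i)H_k^i$. Here $P_k^i$ is given by the formula for $H_k^i$ with $P_{k+1}^i$ in place of $L_{k+1}^i$ in all terms free of $\Sigma_{w^i}$, including those in $\tilde\Pi_k^i$ and $\tilde\Omega_k^i$. The terminal values all equal $P_{N+1}^{ii}$.
\end{itemize}
The printed criterion is that Problem~\ref{prob} is uniquely solvable if and only if these $\Lambda_k$ and $\tilde\Lambda_k$ are invertible.

\begin{corollary}\label{cor}
Under Assumptions \ref{as1} and \ref{as2}, the printed recursions give $H_k=L_k=P_k$, $H_k^i=P_k^i$ and $\tilde\Lambda_k=\Lambda_k>0$. The printed criterion is therefore true, since both of its sides always hold.
\end{corollary}

\begin{proof}
If $L_{k+1}=P_{k+1}\ge0$, the substitution in the first item changes nothing. So $\tilde\Lambda_k=\Lambda_k$ and $H_k=P_k=L_k$. The induction step of Lemma~\ref{lem:cre} gives $\Lambda_k>0$ and $P_k\ge0$. In the same way, $H_{k+1}^i=P_{k+1}^i\ge0$ implies $H_k^i=P_k^i\ge0$. Unique solvability is part of Theorem~\ref{thm}.
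\end{proof}

\begin{remark}
By Corollary~\ref{cor}, the printed gains do not depend on the probabilities $p^i$. The error can be traced to the equilibrium condition \cite[(12)]{QXZ}. It is derived with variations that depend on the full state, and the controllers cannot implement these. The correction is to delete the two extra recursions and to set
\[
P_k^i=P_k^{ii},\qquad H_k=\diag(H_k^1,\dots,H_k^L),
\]
which gives exactly \eqref{cre}. The printed cost needs one more change. Its initial-state part is
\[
\sum_iE[(x_0^i)^TP_0^ix_0^i]+\sum_i(1-p^i)\Tr[\Sigma_{x_0^i}(H_0^i+P_0^i)],
\]
whereas that of \eqref{opt} equals $E[X_0^TP_0X_0]+\sum_i(1-p^i)\Tr[\Sigma_{x_0^i}(H_0^i-P_0^{ii})]$.
\end{remark}

\subsection{Additive Noise Case}

If every $\Sigma_{w^i}=0$, the first line of \eqref{cre} is the ordinary Riccati equation. Theorem~\ref{thm} then gives, for the cost \eqref{cost}, the controller of \cite{AON} in the form stated in \cite[Theorem~1]{AM}. (In those papers $p^i$ is the probability of a loss.) Multiplicative noise costs our proof very little: it replaces the weight $\diag(Q,R)$ by $M_k$ and adds one term to $\eta_m$.

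\section{Numerical Example}

We check directly, without Theorem~\ref{thm}, that the printed formulas fail. Take one scalar subsystem with
\[
N=1,\quad A^1=B^1=B^{10}=1,\quad \bar A^1=\bar B^1=\bar B^{10}=0,\quad Q=0,\quad R=I_2,\quad P_2=1,\quad p^1=\tfrac12,
\]
and with $x_0\sim\mathcal N(0,1)$ and $\Sigma_{v^1}=0$. Both sets of recursions give
\[
P_1=\tfrac13,\quad H_1^1=\tfrac12,\quad K_1=-\tfrac13(1,1)^T,\quad K_1^1=-\tfrac12,\quad K_0=-\tfrac15(1,1)^T .
\]
The two controllers differ only in the gain $g=K_0^1=-L_1^1/(1+L_1^1)$.

If the first packet is delivered, the total cost is $x_0^2/5$. If it is lost, the first step costs $g^2x_0^2$ and leads to $x_1=(1+g)x_0$. The remaining cost is then $x_1^2/3$ if the second packet is delivered, and $x_1^2/2$ otherwise. Hence
\[
J_1=\tfrac1{10}+\tfrac12\big[g^2+\tfrac5{12}(1+g)^2\big].
\]
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $L_1^1$ & $g$ & Actual cost & Value of the cost formula\\
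\hline
Printed in \cite{QXZ} & $1/2$ & $-1/3$ & $67/270\approx0.2481$ & $2/3$\\
Theorem \ref{thm} & $5/12$ & $-5/17$ & $21/85\approx0.2471$ & $21/85$\\
\hline
\end{tabular}
\end{center}
So the printed controller is not optimal, and the printed cost is neither its cost nor the minimum. Taking $\Sigma_{v^1}>0$ adds $\frac{17}{12}\Sigma_{v^1}$ to both actual costs and leaves the gap unchanged.

\section{Conclusion}

Under Assumptions \ref{as1} and \ref{as2}, the finite-horizon local and remote LQ problem with multiplicative noise has a unique solution, given by the symmetric CREs \eqref{cre}. These correct the recursions of \cite{QXZ}. The proof rests on the fact that an undelivered noise cannot influence the other controllers. This makes $\langle U^*,U\rangle$ independent of $U$.

\section*{Appendix: Proof of Theorem \ref{thm}}

\begin{proof}
Invertibility is in Lemma~\ref{lem:cre}. Let $U$ be any admissible control, with state $X$ and stacked vectors $Z_k$ and $z_k^i$. By Lemma~\ref{lem:crit}, optimality, uniqueness and \eqref{opt} follow once we show that $\langle U^*,U\rangle$ equals the right side of \eqref{opt}. Define
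\[
W_k=E\Big[\bar X_k^TP_kX_k+\sum_i(e_k^i)^TL_k^ix_k^i\Big],\qquad k=0,\dots,N+1,
\]
and, for $k\le N$,
\[
s_k=E\big[(X_k^*)^TQX_k+(U_k^*)^TRU_k\big],\qquad c_k=\sum_i\Tr(\Sigma_{v^i}L_{k+1}^i).
\]
We claim that
\begin{align}
s_k+W_{k+1}-c_k
&=E\Big[(Z_k^*)^TM_kZ_k+\hat Z_k^TF^TP_{k+1}FZ_k+\sum_i(F^i\tilde z_k^i)^TL_{k+1}^i(F^iz_k^i+B^{i0}u_k^0)\Big]\label{a}\\
&=E\Big[\hat Z_k^TG_kZ_k+\sum_i(\tilde z_k^i)^TG_k^iz_k^i\Big]\label{b}\\
&=E\Big[\hat X_k^TP_kX_k+\sum_i(\tilde x_k^i)^TH_k^ix_k^i\Big]\label{c}\\
&=W_k.\label{d}
\end{align}

For \eqref{a}, substitute \eqref{sys2} and \eqref{pred} into $W_{k+1}$. The noises $w_k^i$ and $v_k^i$ are centered, and are independent of each other and of $(Z_k,Z_k^*,\hat Z_k)$. So of the terms containing them, only those quadratic in $v_k^i$ or in $w_k^i$ survive. The former sum to $c_k$. The latter combine with $s_k$ to give $E[(Z_k^*)^TM_kZ_k]$.

For \eqref{b}, note that $Z_k^*-\hat Z_k$ has $\tilde z_k^i$ in the position of $z_k^i$, and zero in the position of $u_k^0$. The vector $\tilde z_k^i$ is a fixed linear function of $\tilde x_k^i$. By Lemma~\ref{lem:orth}(a), it is orthogonal to $u_k^0$ and to $z_k^j$ for $j\ne i$. Thus the terms with $B^{i0}u_k^0$ vanish, and
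\[
E[(Z_k^*)^TM_kZ_k]=E\Big[\hat Z_k^TM_kZ_k+\sum_i(\tilde z_k^i)^TM_k^iz_k^i\Big].
\]

Equality \eqref{c} follows from \eqref{schur}, because $G_k\hat Z_k=\vc(P_k\hat X_k,0)$ and $G_k^i\tilde z_k^i=\vc(H_k^i\tilde x_k^i,0)$, and these matrices are symmetric.

For \eqref{d}, substitute \eqref{upd} and use that $\Gamma_k$ is independent of $(e_k,X_k)$. The expression \eqref{c} becomes
\[
E\Big[\bar X_k^TP_kX_k+\sum_ip^i\sum_{j=1}^L(e_k^i)^TP_k^{ij}x_k^j+\sum_i(1-p^i)(e_k^i)^TH_k^ix_k^i\Big].
\]
The terms with $j\ne i$ vanish by Lemma~\ref{lem:orth}(b). What remains is $W_k$, by the definition of $L_k^i$.

It remains to evaluate the two ends. Since $L_{N+1}^i=P_{N+1}^{ii}$, Lemma~\ref{lem:orth}(b) gives
\[
W_{N+1}=E[(\bar X_{N+1}+e_{N+1})^TP_{N+1}X_{N+1}]=E[(X_{N+1}^*)^TP_{N+1}X_{N+1}].
\]
Since $\bar X_0=\mu$ and $e_0=X_0-\mu$, we have $W_0=\mu^TP_0\mu+\sum_i\Tr(\Sigma_{x_0^i}L_0^i)$. Summing the claim over $k=0,\dots,N$ yields
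\[
\langle U^*,U\rangle=\sum_{k=0}^Ns_k+W_{N+1}=W_0+\sum_{k=0}^Nc_k,
\]
which is the right side of \eqref{opt}.

Finally, Lemma~\ref{lem:orth}(a) with $U=U^*$ and $j=0$ gives $E[\tilde x_k^i\mid\mathcal F_k^0]=0$, and hence $E[\tilde u_k^i\mid\mathcal F_k^0]=0$. As $\hat X_k$ and $\hat U_k$ are $\mathcal F_k^0$-measurable, they are the conditional means of $X_k^*$ and $U_k^*$.
\end{proof}

\end{document}
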